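# The Exact Threshold for Selling an Item Separately at Its Minimum Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a seller of $n$ items who faces one additive buyer whose valuations have finite means. The valuations $X$ of the first $n-1$ items have an arbitrary joint distribution. The last item is worth $c+W$, where $W\ge0$ is independent of $X$ and has a density $g$ that is right-continuous at zero. Suppose that the hazard rate of $W$ is smallest at zero, as it is when $g$ is nondecreasing on its support. We prove that it is optimal to sell the last item on its own at the price $c$ if and only if $c\,g(0)\ge\kappa(X)$. Here $\kappa(X)$ is the smallest fine that makes violations of individual rationality unprofitable in the sale of the other items. For two items we give a formula for $\kappa(X)$. This replaces the sufficient threshold of Thirumulanathan (2026) by the exact one, and removes all regularity assumptions on the first item.

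We also prove the three-item conjecture of that paper, for any number of items. For independent valuations with positive, nondecreasing and continuously differentiable densities, we determine exactly when the threshold is finite. In that class, the optimal revenue is additive over two groups of items only when one group is a single item at or above its threshold.

## 1 Introduction

Consider a seller who offers several items to a single additive buyer and wishes to maximize her expected revenue. With one item, a posted price is optimal (Myerson, 1981). With more items, the optimal mechanism usually links the sales, even when the valuations are independent. It may use lotteries, and it may need infinitely many of them (Daskalakis et al., 2017). It is therefore useful to know when an item can be taken out of the problem and sold on its own.

Thirumulanathan (2026), cited below as [T], found such a situation. There are two independent items, and the valuation of item $i$ has density $g_i(\cdot-c_i)$ on $[c_i,c_i+b_i]$, with $g_i$ positive, nondecreasing and continuously differentiable. The main result [T, Theorem 4] gives, for $c_1<1/g_1(0)$, a level $c_2^*(c_1)$ above which it is optimal to sell item 2 at the price $c_2$ and item 1 at its monopoly price. That paper shows that its threshold is not tight, and it leaves three questions open:

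- What is the exact threshold?
- Does the result hold for densities that are not monotone?
- With three items, of which two have low minimum valuations, is the third sold separately once its minimum valuation is high? This is conjectured in [T] and verified there for one uniform example.

This paper answers these questions. Let $X$ be the vector of valuations of the first $n-1$ items. Let the last item be worth $c+W$, where $W\geq 0$ is independent of $X$ and has a density $g$ that is right-continuous at zero. All means are finite. Imagine that the seller of the first $n-1$ items may leave the buyer with negative utility, but pays a fine of $K$ per unit when she does. Let $\kappa(X)$ be the smallest fine at which this freedom is worthless to her.

Our main result, Theorem 3, says that if the hazard rate of $W$ is smallest at zero, then
$$\text{selling item $n$ separately at the price $c$ is optimal}\iff c\,g(0)\ge\kappa(X).$$
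The coordinates of $X$ may be correlated and may have atoms. Without the hazard rate condition, the separate sale is still optimal for all large $c$ if and only if $g(0)>0$ and $\kappa(X)<\infty$.

The other results evaluate $\kappa$. If $X$ is a single valuation, with $F(x)=\mathbb P(X<x)$ and monopoly revenue $r^*$, then Theorem 4 gives
$$\kappa(X)=\sup_{s<\tau}\frac{\tau-sF(s)-r^*}{\int_s^\tau F(x)\,dx}.$$
Theorem 5 proves the conjecture of [T] for every $n$. It allows the low items to have any continuous joint density on a box that is positive at the lowest corner.

For the distributions studied in [T], Theorem 6 shows that $\kappa(X)$ is finite exactly when the optimal mechanism for $X$ excludes a positive mass of types. It also shows that, with two or more items, exclusion fails exactly when one of them is at or above its own threshold. One of our examples shows that the three-item bundling statement [T, Theorem 7] is false as stated.

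### 1.1 Method

The proof in [T] guesses the optimal menu and then checks stochastic dominance conditions on each allocation region. This requires knowing the optimal mechanism for the low items, and it uses the sign of a measure that involves derivatives of the densities. Our proof of the main result needs neither.

For sufficiency, we fix the valuation of the last item. What remains is an incentive compatible mechanism for the other items. After the rent from the last item is deducted, this mechanism violates individual rationality only to the extent that the last item is withheld from lower types. The number $\kappa(X)$ bounds the gain from the violation, and we compare this gain with the revenue lost by withholding.

For necessity, we take a mechanism that violates individual rationality, scale it down, and tie it to the last item. The buyers who then walk away cost the seller exactly $c\,g(0)$ per unit of violation, to first order.

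### 1.2 Prior Work

The closest work is [T]. For two uniform valuations on arbitrary intervals, the optimal mechanism, and hence the exact threshold, was found by Thirumulanathan et al. (2019), following Pavlov (2011). Menicucci et al. (2015) give the bundling result behind [T, Theorem 4(c)]. Daskalakis et al. (2017) characterize the optimality of a finite menu by multidimensional dominance conditions. For uniform valuations on $[0,1]^m$, Giannakopoulos and Koutsoupias (2018) proposed the deterministic Straight-Jacket Auction, and Basford and Condorelli (2026) prove that it is optimal for all $m$.

McAfee et al. (1989) showed that separate sale of two independent, continuously distributed items at interior prices can be improved by a bundle discount. Mikami (2026) characterizes the optimality of separate sales with finite supports and several buyers, where items are sold at their highest values. Armstrong (1996) showed that a multiproduct monopolist excludes a positive mass of types when the type space is strictly convex; see also Figalli et al. (2011) and Barelli et al. (2014). A box is not strictly convex, and Theorem 6 identifies the exceptions within the class of [T].

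Several of our tools are borrowed:

- Fixing one valuation to obtain a mechanism for the other items is the marginal mechanism of Hart and Nisan (2017).
- The number $\kappa$ is an exact penalty constant, a standard notion in constrained optimization.
- The measure $\nu$ below, and the balance condition $\nu(Z)=1$ on the exclusion region, go back to Rochet and Choné (1998), Manelli and Vincent (2006) and Daskalakis et al. (2017). We prove the version that we need.
- The uniform price increase in the proof of Theorem 5 is Armstrong's perturbation.

Section 2 sets up the model. Section 3 contains the main theorem and the two-item formula. Section 4 treats three or more items, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

A mechanism for $m$ items is a pair of Borel functions $q:\mathbb R_+^m\to[0,1]^m$ and $t:\mathbb R_+^m\to\mathbb R$, the allocation and the payment. Its utility function is $u(x)=q(x)\cdot x-t(x)$. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$, and $\mathbb E[\,\cdot\,;S]$ for an expectation restricted to the event $S$.

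**Definition 1.** A mechanism is *incentive compatible* (IC) if $u(x)\ge q(x')\cdot x-t(x')$ for all $x,x'$. It is *individually rational* (IR) if $u\ge0$.

Working on the whole orthant loses nothing. A mechanism on a smaller domain is extended by letting the new types choose from the closure of its menu, with the null option added if IR is required.

IC implies $u\ge u(0)$ and $0\le t(x)-t(0)\le\|x\|_1$. All valuations are nonnegative and have finite means, so payments are integrable. Let $\operatorname{Rev}(X)$ be the supremum of $\mathbb E\,t(X)$ over IC and IR mechanisms.

**Theorem 1** (Myerson, 1981). *For one item, let $F(x)=\mathbb P(X<x)$ and $r(s)=s(1-F(s))$. Then $\operatorname{Rev}(X)=r^*:=\max_{s\geq 0} r(s)$.*

A maximizer of $r$ is called a *monopoly price*.

In Section 4, $X$ has a density $f$ on a box $D=\prod_{i=1}^m[c_i,c_i+b_i]$, with lowest corner $\underline x=(c_1,\dots,c_m)$. Call $u:D\to\mathbb R$ *admissible* if it is convex and, in each coordinate, nondecreasing and 1-Lipschitz. Admissible functions are closed under maxima, convex combinations and the addition of constants.

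The admissible functions are exactly the restrictions to $D$ of the utilities of IC mechanisms, and $q=\nabla u$ almost everywhere (Rochet, 1987). The expected payment is thus the linear functional
$$R(u)=\mathbb E[X\cdot\nabla u(X)-u(X)].$$
So $\operatorname{Rev}(X)$ is the supremum of $R(u)$ over admissible $u\ge0$.

**Definition 2.** $X$ belongs to the class $\mathcal N$ if its coordinates are independent and each $X_i$ has a positive, nondecreasing and continuously differentiable density $f_i$ on $[c_i,c_i+b_i]$.

This is the class of [T]. For $X\in\mathcal N$ and Lipschitz $u$, the divergence theorem gives
$$R(u)=-\int_Du\,d\nu,\tag{1}$$
where the signed measure $\nu$ has

- volume density $(m+1)f+x\cdot\nabla f>0$ in $D$,
- area density $c_if$ on the lower face $\{x_i=c_i\}$,
- area density $-(c_i+b_i)f$ on the upper face $\{x_i=c_i+b_i\}$.

When $m=1$, a face is a point of unit area. Taking $u\equiv1$ shows that $\nu(D)=1$. By (1) and the Arzelà–Ascoli theorem, an optimal $u$ exists.

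The next result is used only in Example 4.

**Theorem 2** (Menicucci et al., 2015, Proposition 3). *Consider two independent items with positive differentiable densities that have bounded derivatives, and with distribution functions $F_i$. If $3f+x\cdot\nabla f\ge0$ on $D$ and $x_if_i(x_i)\ge1-F_i(x_i)$ on both supports, then selling only the bundle is optimal.*

## 3 Main Results

Let $X$ be a random vector in $\mathbb R_+^{n-1}$. The valuation of item $n$ is $Y=c+W$ with $c\ge0$. Throughout the paper, $W\ge0$ is independent of $X$, has distribution function $G$, and has a density $g$ that is finite and right-continuous at $0$.

We say that item $n$ *splits off* if
$$\operatorname{Rev}(X,Y)=\operatorname{Rev}(X)+c.$$
The inequality $\ge$ always holds. Equality means that the seller can do no better than to sell item $n$ at the price $c$ and the other items as if item $n$ did not exist.

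### 3.1 The Exact Threshold

**Definition 3.** The *penalty constant* $\kappa(X)$ is the least $K\in[0,\infty)$ such that
$$\mathbb E\,t(X)\le\operatorname{Rev}(X)+K\,\mathbb E\,u(X)^-\tag{2}$$
for every IC mechanism, whether or not it is IR. If there is no such $K$, then $\kappa(X)=\infty$.

Charging a large amount for nothing shows that $\kappa(X)\ge1$. For the last item, define
$$\rho(c)=\inf_{w>0}\frac{\mathbb E[c+W;\,W<w]}{\mathbb E\min(W,w)},\qquad \gamma=\inf_{w>0}\frac{G(w)}{\mathbb E\min(W,w)}.$$
Then $c\gamma\le\rho(c)\le c\,g(0)$, where the second inequality follows by letting $w\downarrow0$. If $g(0)>0$, then $\gamma>0$. Indeed, the ratio that defines $\gamma$ is then continuous and positive, with limits $g(0)$ at zero and $1/\mathbb EW$ at infinity.

The hazard rate condition that we use is
$$g(w)\ge g(0)\,(1-G(w))\quad\text{for almost all }w\ge0.\tag{H}$$
It holds if $g$ is nondecreasing on a support $[0,b]$, and more generally if the hazard rate of $W$ is nondecreasing.

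**Theorem 3.** *Let $n\ge2$, and let $X$ and $W$ be as above.*

*(a) If $\rho(c)\ge\kappa(X)$, and in particular if $c\gamma\ge\kappa(X)$, then item $n$ splits off.*

*(b) If item $n$ splits off, then $c\,g(0)\ge\kappa(X)$.*

*(c) Under (H), item $n$ splits off if and only if $c\,g(0)\ge\kappa(X)$. In that case every optimal mechanism gives item $n$ with probability one to almost every type.*

Parts (a) and (b) give a dichotomy that needs no monotonicity. If $g(0)>0$ and $\kappa(X)<\infty$, then item $n$ splits off for every $c\ge\kappa(X)/\gamma$. Otherwise it splits off for no $c$. The Beta$(3,3)$ counterexample in [T, Section 3.4] is a case with $g(0)=0$.

Sufficiency rests on the following lemma, which is used again in Section 4.

**Lemma 1.** *Let $V\in\mathbb R$ and $K\in[0,\infty)$ satisfy $\mathbb E\,t(X)\le V+K\,\mathbb E\,u(X)^-$ for every IC mechanism for $X$. Take an IC and IR mechanism for $(X,Y)$ that charges $T(x,y)$ and allocates item $n$ with probability $\alpha(x,y)$. Then $\ell(y)=1-\mathbb E\,\alpha(X,y)$ is nonincreasing, and*
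$$\mathbb E\,T(X,Y)\le V+c-\mathbb E\Big[Y\ell(Y)-K\int_c^Y\ell(s)\,ds\Big].\tag{3}$$
*If (H) holds and $K\le c\,g(0)$, then*
$$\mathbb E\,T(X,Y)\le V+c-\mathbb E[W\ell(Y)].\tag{4}$$

**Proofs of Lemma 1 and Theorem 3:** See Appendix A.

### 3.2 Optimal Mechanisms in the Two-Item Setting

Let $n=2$. If item 2 splits off, then two posted prices are optimal: a monopoly price for item 1, and $c$ for item 2. In particular, a deterministic mechanism is optimal. With $F$, $r$ and $r^*$ as in Theorem 1, put
$$H_K(s)=r(s)+\int_s^\infty(1-KF(x))^+\,dx.$$

**Theorem 4.** *Let $X\ge0$ be any random variable with finite mean.*

*(a) $\kappa(X)$ is the least $K$ such that $H_K(s)\le r^*$ for all $s\ge0$, and is infinite if there is none. Equivalently,*
$$\kappa(X)=\sup\frac{\tau-sF(s)-r^*}{\int_s^\tau F(x)\,dx},\tag{5}$$
*where the supremum is over all $0\le s<\tau$ with a positive denominator.*

*(b) For every monopoly price $p$, with $1/0=\infty$,*
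$$\frac1{\mathbb P(X\le p)}\le\kappa(X)\le\frac1{\mathbb P(X\le r^*)}.$$

*(c) $\kappa(X+\delta)\ge\kappa(X)$ for every $\delta>0$.*

**Proof:** See Appendix A.

By (b), $\kappa(X)$ is finite whenever the lowest valuation is not a monopoly price. By (c), the exact threshold in Theorem 3(c) is nondecreasing as the support of item 1 moves up. The corresponding monotonicity question for $c_2^*(c_1)$ is raised in [T].

We now compare the two thresholds. Let $X\in\mathcal N$ have density $f$ with $c_1f(c_1)<1$, and let $p$ be its monopoly price. In our notation, the threshold of [T] is $\max(K_1,K_2,K_3)/g(0)$, where
$$K_1=\frac1{F(p)},\qquad K_2=2+\max_{c_1\le x\le p}\frac{xf'(x)}{f(x)},\qquad \mathbb E[X\mid F(X)\le1/K_3]=r^*.$$

This can exceed the exact threshold by an arbitrarily large factor. Add a tiny, steep and smooth upward step at $x=1/4$ to the uniform density on $[0,1]$, and normalize. Then $K_2$ is as large as we like, while the upper bound in Theorem 4(b) stays close to $4$.

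Under a shape condition, $K_2$ can simply be deleted.

**Corollary 1.** *In this setting, suppose that $e(x)=xf(x)/F(x)$ is quasi-convex on $(c_1,c_1+b_1]$. Then $\kappa(X)=\max(K_1,K_3)$. If $e$ is nondecreasing, then $\kappa(X)=K_1$.*

**Proof:** See Appendix A.

### 3.3 Examples

**Example 1** (the linear densities of [T, Example 2]). Let $f(x)=(1+x-c_1)/4$ on $[c_1,c_1+2]$ with $c_1<4$, and let $g(w)=2(2+w)/5$ on $[0,1]$. With $v=x-c_1$,
$$e=\frac{2(c_1+v)(1+v)}{v(2+v)}.$$
The derivative of $e$ has the sign of $(1-c_1)v^2-2c_1v-2c_1$. On $v>0$ this changes sign at most once, from negative to positive. So $e$ is quasi-convex, and the exact threshold is $\frac54\max(K_1,K_3)$ for every $c_1<4$.

At $c_1=0$, the function $e$ is increasing and $p=(\sqrt{28}-2)/3$. Item 2 splits off if and only if
$$c\ge\frac{45}{10+\sqrt{28}}\approx2.943.$$
The main theorem of [T] gives $3.154$ here, and a separate argument in its Appendix C gives $3$.

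**Example 2** (the decreasing densities of [T, Example 3]). Let $F(x)=\sqrt x$ on $[0,1]$, and let $g(w)=1/(2\sqrt{9+w})$ on $[0,7]$. The monopoly price is $4/9$, so $\kappa(X)\ge3/2$. The function $H_{3/2}$ equals $r^*=4/27$ on $[0,4/9]$ and equals $r$ afterwards. Hence $\kappa(X)=3/2$.

The hazard rate of $W$ is $1/(2z(4-z))$ with $z=\sqrt{9+w}\in[3,4)$, so (H) holds with $g(0)=1/6$. Item 2 therefore splits off if and only if $c\ge9$. In [T], sufficiency is proved for $9\le c\le45$, and the case $c>45$ is left open.

## 4 Extension to Three or More Items

Theorem 3 holds for every $n$. To use it for $n\ge3$, we need to know when $\kappa(X)$ is finite for a vector $X$ of $m=n-1$ valuations, and how to compute it.

### 4.1 Items with Low Minimum Valuations

As in [T, Theorem 4], we call the minimum valuation of item $i$ *low* if $c_if_i(c_i)<1$.

**Theorem 5.** *Let $X$ have a continuous joint density $f$ on $D$ with $f(\underline x)>0$. Suppose that the marginal densities satisfy $c_if_i(c_i)<1$ for all $i$. Then $\kappa(X)<\infty$. Consequently, if $g(0)>0$, item $n$ splits off for all sufficiently large $c$.*

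**Proof:** See Appendix B.

The case of three independent items with nondecreasing densities is the conjecture of [T]. Theorem 5 also allows the low items to be correlated, and it assumes nothing about the form of their optimal mechanism.

### 4.2 Nondecreasing Densities

In the class $\mathcal N$ we can treat all minimum valuations, low or not. Fix an optimal utility $u^*$ for $X$. Let $Z=\{x\in D:u^*(x)=0\}$ be its *exclusion region*, and let $\pi=\mathbb P(X\in Z)$. The next lemma shows that $\kappa(X)$ can be computed on $Z$ alone.

**Lemma 2.** *Let $X\in\mathcal N$ and $m\geq1$.*

*(a) $Z$ meets each upper face in a set of zero area, so $\nu$ is nonnegative on $Z$. Moreover $\nu(Z)\ge1$, and every admissible $v$ satisfies $R(v)\le\operatorname{Rev}(X)+\int_Zv^-\,d\nu$.*

*(b) If $\pi>0$, then $\nu(Z)=1$.*

*(c) $\kappa(X)\ge1/\pi$. If $\pi>0$, then $\kappa(X)$ is finite and is the least $K$ such that*
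$$-\int_Zv\,d\nu\le K\,\mathbb E[v(X)^-;X\in Z]\quad\text{for every admissible }v.\tag{6}$$

**Theorem 6.** *Let $X\in\mathcal N$ and $m\ge2$. The following are equivalent.*

*(i) $c_if_i(c_i)\ge\kappa(X_{-i})$ for some item $i$.*

*(ii) $\operatorname{Rev}(X)=\operatorname{Rev}(X_A)+\operatorname{Rev}(X_B)$ for some partition of the items into nonempty sets $A$ and $B$.*

*(iii) Some optimal mechanism has $\pi=0$. Equivalently, every optimal mechanism has $\pi=0$.*

*(iv) $\kappa(X)=\infty$.*

*When these hold, the item in (i) is unique, and the only partition in (ii) separates that item from the rest.*

**Proofs of Lemma 2 and Theorem 6:** See Appendix B.

Thus, in this class, once one item has split off, no added item with $W$ as in Section 3 can split off, however high its minimum valuation. For two and three items the conditions are explicit through (5).

**Corollary 2.** *Let $X\in\mathcal N$.*

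*(a) For $m=2$, selling the items individually, at any prices, is optimal if and only if $c_1f_1(c_1)\ge\kappa(X_2)$ or $c_2f_2(c_2)\ge\kappa(X_1)$.*

*(b) For $m=2$, a third item with $g(0)>0$ splits off for all large $c$ if and only if both inequalities in (a) fail.*

*(c) For $m\ge3$, selling all the items individually is never optimal.*

**Proof.** Part (a) is the equivalence of (i) and (ii). Part (b) is the equivalence of (i) and (iv), together with Theorem 3. In (c), optimality would make the revenue additive over every partition, which contradicts uniqueness. ∎

### 4.3 Examples

**Example 3** (uniform valuations starting at zero). Let $X$ be uniform on $\prod_{i<n}[0,b_i]$. The lower faces carry no mass, so on $Z$ the measure $\nu$ is $n$ times the law of $X$. Lemma 2(a) gives $\pi>0$ and $\kappa(X)\le n$. Parts (b) and (c) give $\pi=1/n$ and $\kappa(X)\ge n$. Hence
$$\kappa(X)=n.$$

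For uniform valuations on $[0,1]^{n-1}\times[c,c+1]$, item $n$ therefore splits off if and only if $c\ge n$. Sufficiency for $n=3$ is [T, Theorem 8]. By the theorem of Basford and Condorelli (2026), a deterministic mechanism is then optimal: the Straight-Jacket Auction for the first $n-1$ items, together with the price $c$ for the last.

**Example 4** (three high items). Let $X$ be uniform on $[d,d+1]^2$ with $d\ge1$. By Theorem 2, it is optimal to bundle these two items. Let $p>0$ solve $\frac32p^2+2dp=1$. We show in Appendix B that
$$\kappa(X)=\frac{8}{9\,(p^3+dp^2)^2}.\tag{7}$$
For $d=1$, this is about $20.496$. So for uniform valuations on $[1,2]^2\times[c,c+1]$ with $c\ge20.5$, it is optimal to bundle items 1 and 2 and to sell item 3 separately.

### 4.4 Discussion

*Bundling three high items.* It is asserted in [T, Theorem 7] that the grand bundle is optimal for three items in $\mathcal N$ whenever $c_if_i(c_i)\ge1$ for all $i$. Example 4 contradicts this, and the contradiction can be checked by hand.

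Take $d=1$ and $c=100$. For $0\le s\le1$, the grand bundle at the price $102+s$ earns
$$(102+s)(1-s^3/6)\le102+s-17s^3<102.1.$$
Lower prices earn at most $102$, and higher prices earn at most $105\cdot\frac56$. Selling item 3 at $100$ and the other two as a bundle at $2.5$ earns $102.1875$.

The proof in [T] omits the mass on the upper faces when it passes from boxes to general increasing sets. The two-item bundling statement [T, Theorem 4(c)] is not affected.

*The role of (H).* Without (H), parts (a) and (b) of Theorem 3 may leave a gap. The following result closes it when $\kappa(X)=1/\pi$.

**Proposition 1.** *Let $X\in\mathcal N$. If item $n$ splits off, then $\rho(c)\ge1/\pi$. Hence, if $\kappa(X)=1/\pi$, item $n$ splits off if and only if $\rho(c)\ge\kappa(X)$, whether or not (H) holds.*

**Proof:** See Appendix B.

This applies to Example 3, and to Example 1 with $c_1=0$. It also shows that (H) cannot simply be dropped from Theorem 3(c). In Example 3, take $\mathbb EW=1$, $g(0)>n$ and $c=n/g(0)$. Then $c\,g(0)=\kappa(X)$, but $\rho(c)\le1+c<n$.

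## 5 Conclusion

We studied when an independent item should be sold on its own at its minimum valuation. If its hazard rate is smallest at the bottom of its support, the answer is a comparison between $c\,g(0)$ and the penalty constant of the other items. We computed this constant for an arbitrary single item, proved that it is finite in the setting of the conjecture in [T], and characterized its finiteness in the class $\mathcal N$.

Three questions remain. When (H) fails, we have in general only upper and lower bounds on the threshold. For three or more items, evaluating $\kappa$ through (6) requires the exclusion region of the smaller problem. Finally, we do not describe the optimal mechanism below the threshold, and we do not sharpen the two-item bundling condition.

## References

Armstrong, M. (1996). Multiproduct nonlinear pricing. *Econometrica* 64, 51–75.

Barelli, P., Basov, S., Bugarin, M., King, I. (2014). On the optimality of exclusion in multi-dimensional screening. *Journal of Mathematical Economics* 54, 74–83.

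Basford, J., Condorelli, D. (2026). The optimality of the Straight-Jacket Auction. arXiv:2612.34781.

Daskalakis, C., Deckelbaum, A., Tzamos, C. (2017). Strong duality for a multiple-good monopolist. *Econometrica* 85, 735–767.

Figalli, A., Kim, Y.-H., McCann, R. J. (2011). When is multidimensional screening a convex program? *Journal of Economic Theory* 146, 454–478.

Giannakopoulos, Y., Koutsoupias, E. (2018). Duality and optimality of auctions for uniform distributions. *SIAM Journal on Computing* 47, 121–165.

Hart, S., Nisan, N. (2017). Approximate revenue maximization with multiple items. *Journal of Economic Theory* 172, 313–347.

Karlin, S., Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1251–1279.

Manelli, A. M., Vincent, D. R. (2006). Bundling as an optimal selling mechanism for a multiple-good monopolist. *Journal of Economic Theory* 127, 1–35.

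McAfee, R. P., McMillan, J., Whinston, M. D. (1989). Multiproduct monopoly, commodity bundling, and correlation of values. *Quarterly Journal of Economics* 104, 371–383.

Menicucci, D., Hurkens, S., Jeon, D.-S. (2015). On the optimality of pure bundling for a monopolist. *Journal of Mathematical Economics* 60, 33–42.

Mikami, S. (2026). Optimality of separate selling with finite-support values. arXiv:2611.06101.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6, 58–73.

Pavlov, G. (2011). Optimal mechanism for selling two goods. *The B.E. Journal of Theoretical Economics* 11(1).

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 191–200.

Rochet, J.-C., Choné, P. (1998). Ironing, sweeping, and multidimensional screening. *Econometrica* 66, 783–826.

[T] Thirumulanathan, D. (2026). On deterministic optimal mechanisms in a two-item setting for distributions with nondecreasing density. arXiv:2608.22371.

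Thirumulanathan, D., Sundaresan, R., Narahari, Y. (2019). Optimal mechanisms for selling two items to a single buyer having uniformly distributed valuations. *Journal of Mathematical Economics* 82, 1–30.

## APPENDIX

## A. Proofs in Section 3

**Proof of Lemma 1.** Let $q(x,y)$ be the allocation of the first $n-1$ items, and let $U$ be the utility. By IC, $U(x,\cdot)$ is convex with subgradient $\alpha(x,\cdot)$. So $\ell$ is nonincreasing, and $U(x,y)=U(x,c)+\int_c^y\alpha(x,s)\,ds$.

Fix $y\ge c$. Consider the mechanism for $X$ with allocation $q(\cdot,y)$ and payment
$$t_y(x)=T(x,y)+y(1-\alpha(x,y))-c.$$
In it, type $x$ obtains from the report $x'$ exactly $y-c$ less than type $(x,y)$ obtains from the report $(x',y)$ in the original mechanism. It is therefore IC, with utility
$$u_y(x)=U(x,y)-(y-c)=U(x,c)-\int_c^y(1-\alpha(x,s))\,ds.$$
Since $U(x,c)\ge0$, we have $\mathbb E\,u_y(X)^-\le\int_c^y\ell(s)\,ds$. The hypothesis gives
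$$\mathbb E\,T(X,y)+y\ell(y)-c=\mathbb E\,t_y(X)\le V+K\int_c^y\ell(s)\,ds.$$
Averaging over $Y$, which is independent of $X$, proves (3).

If (H) holds and $K\le c\,g(0)$, then
$$K\,\mathbb E\int_c^Y\ell(s)\,ds=K\int_0^\infty(1-G(w))\,\ell(c+w)\,dw\le c\,\mathbb E\,\ell(Y).$$
Substituting this in (3) proves (4). ∎

**Proof of Theorem 3.** (a) Apply Lemma 1 with $V=\operatorname{Rev}(X)$ and $K=\kappa(X)\le\rho(c)<\infty$. It suffices to show that the expectation subtracted in (3) is nonnegative.

On $[c,\infty)$, write $\ell=\int_0^1\mathbf 1_{S_\theta}\,d\theta$, where $S_\theta=\{y\ge c:\ell(y)>\theta\}$. Each nonempty $S_\theta$ is an interval with endpoints $c$ and $c+w$, for some $w\in[0,\infty]$. Thus
$$\mathbb E[Y;Y\in S_\theta]=\mathbb E[c+W;W<w]\ge K\,\mathbb E\min(W,w)=K\,\mathbb E\int_c^Y\mathbf 1_{S_\theta}(s)\,ds.$$
The inequality is the definition of $\rho(c)$ when $0<w<\infty$. It is trivial when $w=0$, and it follows by monotone convergence when $w=\infty$. Now integrate over $\theta$.

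(b) Let $(q,t)$ be any IC mechanism for $X$, with utility $u$, and let $0<\varepsilon<1$. Offer the null option and, for each $x'$, the allocation $(\varepsilon q(x'),1)$ at the price $c+\varepsilon t(x')$. Type $(x,y)$ optimally takes the option $x'=x$ if $\varepsilon u(x)+y-c\ge0$, and the null option otherwise. This is an IC and IR mechanism.

Add to it any IC and IR mechanism for $X$, with allocations and payments multiplied by $1-\varepsilon$. The sum is feasible, IC and IR. Therefore
$$\operatorname{Rev}(X,Y)\ge(1-\varepsilon)\operatorname{Rev}(X)+\mathbb E\big[(c+\varepsilon t(X))\big(1-G(\varepsilon u(X)^-)\big)\big].$$
The function $u^-$ is bounded, $t(X)$ is integrable, and $G(w)=g(0)w+o(w)$. So the right side equals
$$\operatorname{Rev}(X)+c+\varepsilon\big(\mathbb E\,t(X)-\operatorname{Rev}(X)-c\,g(0)\,\mathbb E\,u(X)^-\big)+o(\varepsilon).$$
If item $n$ splits off, the coefficient of $\varepsilon$ is at most zero. This is (2) with $K=c\,g(0)$.

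(c) Necessity is (b). Sufficiency follows from (4) with $V=\operatorname{Rev}(X)$ and $K=\kappa(X)$. For an optimal mechanism, (4) forces $\mathbb E[W\ell(Y)]=0$. Since $W>0$ almost surely, $\alpha(X,Y)=1$ almost surely. ∎

**Proof of Theorem 4.** (a) Since $1-KF$ is nonincreasing,
$$H_K(s)=\sup_{\tau\ge s}\Big(\tau-sF(s)-K\int_s^\tau F(x)\,dx\Big).\tag{8}$$

Suppose that (2) holds. Consider the IC mechanism that charges a compulsory fee $\tau-s$ and offers the item at the price $s$. Its expected payment is $\tau-s+r(s)=\tau-sF(s)$. Also $u(x)^-=(\tau-\max(x,s))^+$, whose expectation is $\int_s^\tau F$. By (2) and (8), $H_K\le r^*$.

Conversely, suppose that $H_K\le r^*$. Finiteness of $H_K$ forces $K\ge1$. So $\min(1,KF)$ is the left-continuous distribution function of a probability measure $\lambda$, which is at most $K$ times the law of $X$. We have
$$H_K(s)=r(s)+\int(x-s)^+\,d\lambda(x).$$

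Take any IC mechanism. Its allocation $q$ is nondecreasing. For $\theta\in(0,1)$, let $s_\theta=\inf\{x:q(x)>\theta\}$, and let $\Theta=\{\theta:s_\theta<\infty\}$. From $u(x)=u(0)+\int_0^xq$ and $t=xq-u$, we get
$$u(x)=u(0)+\int_\Theta(x-s_\theta)^+\,d\theta,\qquad t(x)=-u(0)+\int_\Theta s_\theta\mathbf 1_{\{q(x)>\theta\}}\,d\theta.$$
Hence
$$\mathbb E\,t(X)+\int u\,d\lambda\le\int_\Theta H_K(s_\theta)\,d\theta\le r^*.$$
Since $-\int u\,d\lambda\le K\,\mathbb E\,u(X)^-$, inequality (2) follows.

To obtain (5), solve the inequalities given by (8) for $K$. Pairs with $\tau=s$ impose no constraint. Neither do pairs with $\tau>s$ and $\int_s^\tau F=0$, because then $F(\tau)=0$ and $\tau=r(\tau)\le r^*$.

(b) The inequality $H_K(p)\le r^*$ requires $KF(x)\ge1$ for all $x>p$. This gives the lower bound.

Now let $K=1/\mathbb P(X\le r^*)$ be finite. Then $(1-KF(x))^+=0$ for $x>r^*$. So $H_K(s)=r(s)$ for $s\ge r^*$, and $H_K(s)\le s+(r^*-s)$ for $s<r^*$. This gives the upper bound.

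(c) We may assume that $K=\kappa(X+\delta)$ is finite. Let $p'+\delta$ be a monopoly price for $X+\delta$; necessarily $p'\ge0$. Part (a) for $X+\delta$, at the point $s+\delta$, reads
$$H_K(s)+\delta(1-F(s))\le r(p')+\delta(1-F(p'))\qquad(s\ge0),$$
where $H_K$, $r$ and $F$ refer to $X$. For $s\le p'$, this gives $H_K(s)\le r(p')\le r^*$. At $s=p'$, it shows that $(1-KF)^+$ vanishes beyond $p'$. So $H_K(s)=r(s)\le r^*$ for $s>p'$. Hence $\kappa(X)\le K$. ∎

**Proof of Corollary 1.** For $K\ge1$, let $\tau_K\in(c_1,c_1+b_1]$ solve $F(\tau_K)=1/K$. Then $H_K(s)=\mathbb E[X\mid X\le\tau_K]$ for $s\le c_1$, and this quantity is strictly decreasing in $K$. Also $H_K(s)=r(s)$ for $s\ge\tau_K$. Theorem 4 thus gives $\kappa(X)\ge\max(K_1,K_3)$.

Let $K\ge K_1$, so that $\tau_K\le p$. On $(c_1,\tau_K]$,
$$H_K'(s)=F(s)\,(K-1-e(s)).$$
At $s=\tau_K$ this equals $r'(\tau_K)$, which is nonnegative because $r$ is concave on the support. By quasi-convexity, $\{e\le K-1\}$ is an interval containing $\tau_K$. So on $[c_1,\tau_K]$ the function $H_K$ first decreases and then increases, with either part possibly empty. Its maximum is at an endpoint. If also $K\ge K_3$, both endpoint values are at most $r^*$.

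If $e$ is nondecreasing, then $H_K$ is nondecreasing on all of $[c_1,\tau_K]$, and $K\ge K_1$ suffices. ∎

## B. Proofs in Section 4

We write $\mathbf e_i$ for the $i$th unit vector and $\mathbf 1=(1,\dots,1)$. The probability that $X$ lies in $S$ is written $\mathbb P(S)$.

**Proof of Theorem 5.** *An estimate on thin slabs.* Let $0<a<\min_jb_j$. Let $k:D\to[0,L]$ be Lipschitz, nonincreasing in every coordinate, and zero where $x_i>c_i+a$. Then
$$-R(k)=\mathbb E\,k(X)+\sum_j\int_Dx_jf(x)\,(-\partial_jk(x))\,dx.$$
The nonnegative function $-\partial_jk$ integrates to at most $L$ along each line in direction $j$. So the term $j=i$ is at most
$$L\,(c_i+a)\int\max_{c_i\le x_i\le c_i+a}f(x)\,dx_{-i}.$$
By uniform continuity, this bound tends to $L\,c_if_i(c_i)$ as $a\downarrow0$. Each of the other terms, including $\mathbb E\,k(X)$, is at most $La$ times a constant that depends only on $D$ and $\max f$.

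Since $c_if_i(c_i)<1$ for all $i$, we can fix $a$ and $\eta\in(0,1)$ such that
$$-R(k)\le(1-\eta)L\tag{9}$$
for every $i$, every $L>0$ and every such $k$. Let
$$S=\Big\{x\in D:\sum_j(x_j-c_j)\le\eta a/2\Big\}.$$
Then $\mathbb P(S)>0$. We prove (2) with $K=2/\mathbb P(S)$.

Let $u$ be admissible and put $M=-u(\underline x)$. If $M\le0$, then $u\ge0$ and there is nothing to prove. Otherwise let $h=u+M$ and $L=M/\eta$. Then $h\ge0$, $h(\underline x)=0$ and $R(u)=R(h)+M$.

*Case 1: $h(\underline x+a\mathbf e_i)\le L$ for all $i$.* By convexity, $h\le\eta L/2=M/2$ on $S$. So $\mathbb E\,u(X)^-\ge M\,\mathbb P(S)/2$, and
$$R(u)\le\operatorname{Rev}(X)+M\le\operatorname{Rev}(X)+K\,\mathbb E\,u(X)^-.$$

*Case 2: $h(\underline x+a\mathbf e_i)>L$ for some $i$.* By monotonicity, $k=(L-h)^+$ vanishes where $x_i>c_i+a$, so it satisfies (9). We have $h=(h-L)^++L-k$, and $(h-L)^+$ is admissible and nonnegative. Thus
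$$R(u)=R((h-L)^+)-L-R(k)+M\le\operatorname{Rev}(X)-\eta L+M=\operatorname{Rev}(X).$$

Hence $\kappa(X)<\infty$. The last assertion follows from Theorem 3(a). ∎

**Proof of Lemma 2.** The set $Z$ is closed and convex, and it contains every point of $D$ that lies below one of its points.

We use the following observation repeatedly. Let $u_\varepsilon$ be admissible, and suppose that $(u_\varepsilon-u^*)/\varepsilon$ is uniformly bounded and converges at every point of $D$ to $\varphi$ as $\varepsilon\downarrow0$. By (1) and dominated convergence,
$$R(u_\varepsilon)=\operatorname{Rev}(X)-\varepsilon\int\varphi\,d\nu+o(\varepsilon).\tag{10}$$
If also $u_\varepsilon\ge0$, optimality of $u^*$ gives $\int\varphi\,d\nu\ge0$.

(a) Take $u_\varepsilon=\max(u^*,\,x_i-c_i-b_i+\varepsilon)$. Then $\varphi$ is the indicator of the intersection of $Z$ with the $i$th upper face. The area density of $\nu$ on that face is strictly negative, so the intersection has zero area.

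Next take $u_\varepsilon=((1-\varepsilon)u^*+\varepsilon v)^+$. Then $\varphi=v^+$ on $Z$ and $\varphi=v-u^*$ off $Z$. That is, $\varphi=v-u^*+v^-\mathbf 1_Z$. The inequality $\int\varphi\,d\nu\ge0$ reads
$$R(v)\le\operatorname{Rev}(X)+\int_Zv^-\,d\nu.$$
Taking $v\equiv-C$ and letting $C\to\infty$ gives $\nu(Z)\ge1$.

(b) Let $(q^*,t^*)$ implement $u^*$. For $\eta>0$, put $Z_\eta=\{x\in D:x+\eta\mathbf 1\in Z\}\subseteq Z$. Lower the prices by defining
$$u_\varepsilon(x)=\sup_{x'\in D}\big[q^*(x')\cdot x-t^*(x')+\min(\varepsilon,\eta\|q^*(x')\|_1)\big].$$
This function is admissible, and $\varphi_\varepsilon=(u_\varepsilon-u^*)/\varepsilon$ takes values in $[0,1]$. We know its behaviour on two sets:

- If $x\in Z_\eta$, then $u_\varepsilon(x)\le u^*(x+\eta\mathbf 1)=0$. So $\varphi_\varepsilon(x)=0$.
- If $x\notin Z$, then $q^*(x)\ne0$, since otherwise IC would give $0=u^*(\underline x)\ge u^*(x)$. So $\varphi_\varepsilon(x)=1$ for small $\varepsilon$.

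By optimality and part (a),
$$0\le\int\varphi_\varepsilon\,d\nu\le\int_{D\setminus Z}\varphi_\varepsilon\,d\nu+\nu(Z\setminus Z_\eta).$$
As $\varepsilon\downarrow0$, the right side tends to $1-\nu(Z_\eta)$. Hence $\nu(Z_\eta)\le1$.

Since $\pi>0$, there is $a>0$ with $\underline x+2a\mathbf 1\in Z$. By convexity, for $0<\theta<1$,
$$\underline x+\theta(Z-\underline x)\subseteq Z_{2a(1-\theta)}.$$
This contraction multiplies the volume of $Z$ by $\theta^m$, and its area on each lower face by $\theta^{m-1}$. So, as $\eta\downarrow0$, the sets $Z_\eta$ increase to $Z$ up to a $\nu$-null set. Thus $\nu(Z)\le1$, and (a) gives equality.

(c) Apply (2) to $u^*-\varepsilon$. This gives $\varepsilon\le K\,\mathbb E(\varepsilon-u^*(X))^+$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $K\pi\ge1$. Assume from now on that $\pi>0$.

*(6) implies (2).* Apply (a) to $v-C$, where $C=\max_D|v|$. Since $\nu(Z)=1$, we get
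$$R(v)\le\operatorname{Rev}(X)-\int_Zv\,d\nu.$$
Together with (6), this gives (2).

*(2) implies (6).* With the same $C$, take $u_\varepsilon=\max(u^*-C\varepsilon,\,\varepsilon v)$. Then $\varphi=v$ on $Z$ and $\varphi=-C$ off $Z$. As $\nu(D\setminus Z)=0$, equation (10) gives
$$R(u_\varepsilon)=\operatorname{Rev}(X)-\varepsilon\int_Zv\,d\nu+o(\varepsilon).$$
Also $u_\varepsilon^-/\varepsilon$ converges boundedly to $v^-\mathbf 1_Z$. So (2) for $u_\varepsilon$ yields (6) in the limit.

*(6) holds for some finite $K$.* With $a$ as in (b), let
$$Q=\prod_i[c_i+a,c_i+2a],\qquad \zeta=\nu(Q)\in(0,1],\qquad S=\prod_i[c_i,c_i+\zeta a/2].$$
Both boxes lie in $Z$. Suppose that $\int_Zv\,d\nu<0$, since otherwise (6) is trivial. Then $M=-v(\underline x)>0$, and $h=v+M\ge0$ satisfies
$$\zeta\,h(\underline x+a\mathbf 1)\le\int_Zh\,d\nu<M.$$
Since $h(\underline x)=0$, convexity and monotonicity give $h\le M/2$ on $S$. That is, $v\le-M/2$ on $S$. Therefore
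$$-\int_Zv\,d\nu\le M\le\frac2{\mathbb P(S)}\,\mathbb E[v(X)^-;X\in Z].\qquad∎$$

**Proof of Theorem 6.** Lemma 2(c) applies to every optimal mechanism. It shows that both forms of (iii) are equivalent to (iv). Note also that each $X_i-c_i$ satisfies (H).

*(i) implies (ii) and (iii).* By Theorem 3(c),
$$\operatorname{Rev}(X)=\operatorname{Rev}(X_{-i})+c_i\le\operatorname{Rev}(X_{-i})+\operatorname{Rev}(X_i)\le\operatorname{Rev}(X).$$
This gives (ii). The optimal mechanism that sells item $i$ at the price $c_i$ has utility at least $x_i-c_i$, which gives (iii).

*(iii) implies (i).* If $Z$ contained, for each $i$, a point with $x_i>c_i$, it would contain a simplex of positive volume. So $Z$ lies in some lower face $\{x_i=c_i\}$. On that face, $\nu$ is $K=c_if_i(c_i)$ times the law of $X_{-i}$.

Let $h$ be admissible for $X_{-i}$, and let $R_{-i}$ be the revenue functional of those items. Lemma 2(a), applied to $v(x)=x_i-c_i+h(x_{-i})$, gives
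$$R_{-i}(h)\le V+K\,\mathbb E\,h(X_{-i})^-,\qquad V:=\operatorname{Rev}(X)-c_i.\tag{11}$$
So Lemma 1 applies, with item $i$ as the last item. For the optimal mechanism, (4) reads
$$\operatorname{Rev}(X)\le\operatorname{Rev}(X)-\mathbb E[(X_i-c_i)\ell(X_i)].$$
Hence $\partial_iu^*=1$ almost everywhere. So $u^*(x)=x_i-c_i+h^*(x_{-i})$, where $h^*=u^*(c_i,\cdot)$ is admissible and nonnegative. It follows that $V=R_{-i}(h^*)\le\operatorname{Rev}(X_{-i})$. Now (11) shows that $\kappa(X_{-i})\le K$.

*(ii) implies (i).* We first prove a claim: if $A$ and $B$ are disjoint nonempty sets of items with $\operatorname{Rev}(X_{A\cup B})=\operatorname{Rev}(X_A)+\operatorname{Rev}(X_B)$, then exactly one of $\kappa(X_A)$ and $\kappa(X_B)$ is finite.

The sum of optimal utilities for $A$ and $B$ is optimal for $A\cup B$, and its exclusion region is $Z_A\times Z_B$. Write $P_A$ and $P_B$ for the laws of $X_A$ and $X_B$. The definition of $\nu$ gives
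$$\nu_{A\cup B}=\nu_A\otimes P_B+P_A\otimes\nu_B-P_A\otimes P_B.$$
By Lemma 2(a),
$$1\le\nu_A(Z_A)\,\pi_B+\pi_A\,\nu_B(Z_B)-\pi_A\pi_B.$$
If $\pi_A=\pi_B=0$, the right side is zero. If both are positive, Lemma 2(b) makes it $1-(1-\pi_A)(1-\pi_B)$. This is less than one, because positive revenue requires $\pi_A,\pi_B<1$. So exactly one of $\pi_A$ and $\pi_B$ is positive, and Lemma 2(c) proves the claim.

Now assume (ii), with $\kappa(X_A)<\infty=\kappa(X_B)$. Suppose that $|B|\ge2$. We have already shown that (iv) implies (i), and we apply this to $X_B$. It gives $i\in B$ such that $B'=B\setminus\{i\}$ has $\kappa(X_{B'})<\infty$ and $\operatorname{Rev}(X_B)=\operatorname{Rev}(X_{B'})+c_i$. Then
$$\operatorname{Rev}(X_A)+\operatorname{Rev}(X_{B'})+c_i=\operatorname{Rev}(X)\ge\operatorname{Rev}(X_{A\cup B'})+c_i.$$
So the revenue is additive over $A$ and $B'$, which contradicts the claim.

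Hence $B=\{i\}$. As $\kappa(X_i)=\infty$, Theorem 4(b) gives $\operatorname{Rev}(X_i)=c_i$. So item $i$ splits off, and Theorem 3(b) gives (i) for this item.

*Uniqueness.* Suppose that (i) holds for two items $i\neq j$. By Theorem 3(c), $\partial_iu^*=\partial_ju^*=1$ almost everywhere. Then $Z\subseteq\{x_i=c_i,\ x_j=c_j\}$, which is $\nu$-null. This contradicts $\nu(Z)\ge1$. The previous step showed that every partition in (ii) isolates an item satisfying (i), so the partition is unique as well. ∎

**Proof of (7).** Put $\sigma(x)=x_1+x_2-2d$. By Theorem 2, we may take $Z=\{x\in D:\sigma(x)\le p\}$ for some $p$. Lemma 2(a) gives $0<p\le1$. Lemma 2(b) then gives $\nu(Z)=\frac32p^2+2dp=1$. Let
$$\beta=p^3+dp^2,\qquad\tau=\tfrac32\beta<p,\qquad K=\frac2{\tau^2}=\frac8{9\beta^2}.$$

The densities $3s+2d$ on $[0,p]$ and $Ks$ on $[0,\tau]$ both have mass one and mean $\beta$. The first minus the second is positive at zero, affine on $[0,\tau]$, and positive on $(\tau,p]$. Its signs are therefore $+,-,+$. It follows that every convex function has at least as large an integral against the first density as against the second. To see this, subtract the affine function that agrees with it at the two sign changes. This is the cut criterion of Karlin and Novikoff (1963).

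For admissible $v$, let
$$\bar v(s)=\int_0^1v\big(d+\theta s,\,d+(1-\theta)s\big)\,d\theta.$$
This function is convex, and $2\bar v(s)\le v(d+s,d)+v(d,d+s)$. On $Z$, the measure $\nu$ has volume density $3$, and density $d$ on each of the two lower edges. Hence
$$\int_Zv\,d\nu\ge\int_0^p\bar v(s)(3s+2d)\,ds\ge K\int_0^\tau\bar v(s)\,s\,ds=K\,\mathbb E[v(X);\sigma(X)\le\tau].$$
The last term is at least $-K\,\mathbb E[v(X)^-;X\in Z]$, so (6) holds. For $v=\sigma-\tau$, both sides of (6) equal $\tau/3$. Thus $\kappa(X)=K$. ∎

**Proof of Proposition 1.** If item $n$ splits off, then $\kappa(X)<\infty$ by Theorem 3(b). By Lemma 2, $\pi>0$ and $\nu(D\setminus Z)=0$. So, as $\delta\downarrow0$,
$$R((u^*-\delta)^+)=\operatorname{Rev}(X)+\int\min(u^*,\delta)\,d\nu=\operatorname{Rev}(X)+o(\delta).\tag{12}$$

Fix $w_0>0$ and $0<\varepsilon<1$. Besides the null option, offer

- each option of the optimal mechanism for $X$ together with item $n$, for an extra payment $c+\varepsilon w_0$;
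- item $n$ alone with probability $1-\varepsilon$, at the price $(1-\varepsilon)c$.

For $w\ge0$, type $(x,c+w)$ obtains the utility
$$(1-\varepsilon)w+\big(u^*(x)-\varepsilon(w_0-w)\big)^+.$$
Given $W=w>w_0$, the expected payment is $\operatorname{Rev}(X)+c+\varepsilon w_0$. Given $W=w<w_0$, with $\delta=\varepsilon(w_0-w)$, it is
$$R((u^*-\delta)^+)+c+\varepsilon w-\varepsilon(c+w)\,\mathbb P(u^*(X)<\delta).$$
By (12), the total revenue is
$$\operatorname{Rev}(X)+c+\varepsilon\big(\mathbb E\min(W,w_0)-\pi\,\mathbb E[c+W;W<w_0]\big)+o(\varepsilon).$$
The coefficient of $\varepsilon$ must be at most zero for every $w_0$. This is $\rho(c)\ge1/\pi$. The last assertion follows from Theorem 3(a). ∎
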